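\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{dfn}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\RR{\mathbb{R}}
\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\be{\mathbf{e}}
\def\bA{\mathbf{A}}\def\bE{\mathbf{E}}\def\bG{\mathbf{G}}\def\bH{\mathbf{H}}\def\bI{\mathbf{I}}\def\bS{\mathbf{S}}
\def\btheta{\boldsymbol{\theta}}\def\bepsilon{\boldsymbol{\varepsilon}}\def\bSigma{\boldsymbol{\Sigma}}
\def\bxi{\boldsymbol{\xi}}\def\bfeta{\boldsymbol{\eta}}\def\bzeta{\boldsymbol{\zeta}}
\def\calC{\mathcal{C}}\def\calE{\mathcal{E}}\def\calF{\mathcal{F}}\def\calG{\mathcal{G}}
\def\calN{\mathcal{N}}\def\calR{\mathcal{R}}
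\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Quasi-Analyticity and the Sample Complexity of Estimating Smooth Functions in Gaussian Shift Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $\bx_1,\dots,\bx_n$ be independent Gaussian vectors in $\RR^d$ with unknown mean $\btheta$, and let $f$ be a known function whose $k$-th derivative is bounded in operator norm by $M_k$. For every log-convex sequence $(M_k)$, every dimension and every small target error, we determine the minimax sample complexity of estimating $f(\btheta)$ up to numerical constants. The answer involves the Denjoy--Carleman series $\sum_k M_{k-1}/M_k$, stopped after $\log d$ terms. In particular, when $d$ is proportional to $n$, a smoothness class is uniformly consistently estimable if and only if it is quasi-analytic. The critical dimension is of order $n(\log\log n)^2$ for analytic functions and of order $n(\log n)^2$ for entire functions of exponential type. The upper bound is attained by a smoothly truncated version of Kolmogorov's unbiased estimator, which needs neither the covariance matrix nor the derivatives of $f$. The main lower bound uses trace functions of a random matrix pencil in place of the usual bump functions.
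\end{abstract}

\section{Introduction}
\label{sec:intro}

Let
\begin{equation}
\label{model}
\bx_j=\btheta+\bepsilon_j,\quad j=1,\dots,n,
\end{equation}
where $\btheta\in\RR^d$ is unknown and the $\bepsilon_j\sim\calN(\mathbf 0,\bSigma)$ are independent with $\|\bSigma\|_{op}\le1$. We ask how large $n$ must be to estimate $f(\btheta)$ with root mean squared error $\delta$, for a known function $f$ satisfying
\begin{equation}
\label{class}
\sup_{\bx}\|D^kf(\bx)\|_{op}\le M_k:=m_1m_2\cdots m_k,\quad k=0,1,2,\dots
\end{equation}
Here $M_0=1$ and $m_1\le m_2\le\cdots\le\infty$. Finite smoothness, Gevrey smoothness, analyticity and bounded frequency support are all special cases. We are especially interested in $d\gtrsim n$, where $\btheta$ itself cannot be estimated consistently.

The relation between smoothness and dimension in this problem was first studied in \cite{INK,Nem}. For H\"older smoothness $s$, Koltchinskii and Zhilova \cite{KZ} found the minimax rate $(n^{-1/2}+(d/n)^{s/2})\wedge1$, with constants depending on $s$. Thus no finite order of smoothness gives consistency when $d\asymp n$. Zhou and Li \cite{ZL} started from Kolmogorov's unbiased estimator \cite{Kol}, which exists for entire functions of exponential type, and treated general functions by a truncation in the frequency domain. Later work developed Taylor corrections for more general noise \cite{ZLZ,KL}. The strongest result we know for infinitely smooth classes is due to Chang and Kuchibhotla \cite{CK}. For Gevrey functions of order $\gamma\ge1$, they prove asymptotic normality under moment conditions when the effective dimension is $o(n/\log^{2\gamma}n)$. For $d\gtrsim n$, the literature concerns functions with special structure, such as additive and quadratic ones; see \cite{LNS,CL} and the survey \cite[Section 4.4]{survey}. We are not aware of matching upper and lower bounds for any infinitely smooth class \eqref{class}, or of a consistent estimator for general analytic functions when $d/n\to\infty$.

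We solve the problem for all classes \eqref{class} at once. Put
\begin{equation}
\label{params}
N:=1+\lfloor\log d\rfloor,\qquad R:=\min_{1\le k\le N}(M_k/\delta)^{1/k},
\end{equation}
and let $K$ be the smallest minimizer. Our main result, Theorem \ref{thm:main}, states that for $\bSigma=\bI_d$ the minimax sample complexity is
\begin{equation}
\label{main}
n^*(\delta,d)\ \asymp\ 1+\max_{k\le K}\frac{d^{1-1/k}}{k^2}\Big(\frac{M_k}{\delta}\Big)^{2/k}
+d\,\Big(\sum_{k=1}^{N}\frac1{m_k\vee R}\Big)^{-2}.
\end{equation}
This holds for all $\delta$ below a numerical constant, and the implied constants do not depend on $(M_k)$, $d$ or $\delta$. The same sample size suffices when $\bSigma$ is unknown.

By the Denjoy--Carleman theorem, $\sum_k1/m_k$ diverges exactly when the functions in \eqref{class} are determined by their Taylor series at one point. Formula \eqref{main} shows that the same condition decides whether consistent estimation is possible for $d\asymp n$. When the series diverges, consistency extends to dimensions much larger than $n$:
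\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Class & $m_k$ & Range of consistent estimation\\ \hline
Not quasi-analytic & $\sum_k 1/m_k<\infty$ & $d=o(n)$\\
Denjoy & $k\log(ek)$ & $d\lesssim n(\log\log\log n)^2$\\
Analytic & $k$ & $d\lesssim n(\log\log n)^2$\\
Entire of order two & $\sqrt k$ & $d\lesssim n\log n$\\
Entire of exponential type & $1$ & $d\lesssim n(\log n)^2$\\ \hline
\end{tabular}
\end{center}
The first range is exact, and the others are sharp up to a numerical factor.

In Section \ref{sec:estimator}, we construct the estimator. The mean of the plug-in estimator is a smooth function of the noise level, and we want its value at level zero. Extrapolation in the noise level underlies SIMEX \cite{CS} and the jackknife corrections of \cite{JH,K22}. We reach level zero by a chain of short extrapolations whose orders double from one step to the next. The chain is a constructive form of Bang's propagation of smallness for quasi-analytic functions \cite{Bang,NSV}. Related ideas appear in numerical analytic continuation \cite{Tref}, and a different use of the Denjoy--Carleman theorem in learning theory appears in \cite{KW}.

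In Sections \ref{sec:bias} and \ref{sec:normal}, we bound the bias and the variance. Gaussian concentration allows the extrapolation weights to be as large as a small power of $d$, which permits orders up to about $\log d$. As a by-product, we obtain efficient estimation of Gevrey functions for $d=o(n/\log^{2\gamma-2}n)$, and this power of the logarithm is optimal.

In Section \ref{sec:lower}, we give the lower bounds. The constructions in \cite{Nem,KZ,ZL} add up exponentially many bumps with disjoint supports, and a quasi-analytic class contains no such bump. We use functions $\tr\varphi(\bA(\btheta))$ instead, where $\bA$ is a random linear map into symmetric matrices. Such a function detects an outlying eigenvalue \cite{BBP} that the noise hides from the statistician. The trace has fewer than $d$ terms, so the tails of $\varphi$ need only be polynomially small in $d$. This is why the series in the lower bound also stops at $\log d$. Section \ref{sec:large} derives the table above, and Section \ref{sec:proofs} contains the proofs.

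\section{Preliminaries and Notations}
\label{sec:prelim}

\subsection{Notations}

Vectors and matrices are set in boldface. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{op}$ for the operator norm of a matrix or a multilinear form. For a signed measure, $\|\nu\|$ is its total variation norm, and $[t]$ is the unit mass at $t$. The letters $c,C$ and the signs $\lesssim,\asymp$ refer to positive numerical constants, and subscripts on these signs indicate any further dependence. The maximum and minimum are denoted by $\vee$ and $\wedge$.

We use the Gaussian Poincar\'e inequality, Gaussian concentration for Lipschitz functions and the Sudakov--Fernique comparison in their standard forms. We also use the following consequence of Hoeffding's lemma. If $Q$ is the average of $p$ independent random signs, then
\begin{equation}
\label{hoeffding}
\EE\exp\{s(Q-\EE Q)^2\}\le(1-2s/p)^{-1/2},\quad 0\le s<p/2.
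\end{equation}

\subsection{Denjoy--Carleman Classes and Entire Functions of Exponential Type}

\begin{dfn}
Let $0<m_1\le m_2\le\cdots\le\infty$ with $m_1<\infty$. The class $\calC(M)$ consists of the real functions $f$ that are $k$ times continuously differentiable and satisfy \eqref{class} for every $k$ with $M_k<\infty$. It is called quasi-analytic if $\sum_k1/m_k=\infty$.
\end{dfn}

The operator norm of a symmetric form on a Euclidean space is attained on the diagonal \cite{Banach}. It is therefore enough to check \eqref{class} for the restrictions $t\mapsto f(\bx+t\be)$ with $\|\be\|=1$. Monotonicity of $(m_k)$ is no real restriction. By the Landau--Kolmogorov inequality, any sequence of derivative bounds can be replaced by its log-convex minorant at the cost of a factor $\pi/2$.

We will use Bernstein's inequality \cite[Chapter 11]{Boas}. If $F$ is entire of exponential type at most $\omega$ and $|F|\le a$ on $\RR$, then $|F^{(k)}|\le a\omega^k$ on $\RR$. Together with the Paley--Wiener--Schwartz theorem, it identifies the class with $m_k\equiv\omega$. This class consists of the functions bounded by one whose Fourier transform is supported in the ball of radius $\omega$.

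\subsection{Minimax Risk and Complexity Parameters}

When $\bSigma=\bI_d$, the sample mean $\bar\bx\sim\calN(\btheta,n^{-1}\bI_d)$ is sufficient. For real $n>0$, define
\[
\calR(n,d):=\sup_{f\in\calC(M)}\ \inf_T\ \sup_{\btheta\in\RR^d}\EE_{\btheta}^{1/2}\big(T(\bar\bx)-f(\btheta)\big)^2 .
\]
The estimator $T$ may depend on $f$ in any way. The risk $\calR$ is nonincreasing in $n$ and nondecreasing in $d$. Let $n^*(\delta,d)$ be the least positive integer $n$ with $\calR(n,d)\le\delta$.

For $0<\delta\le1$, let $N,R,K$ be as in \eqref{params}, so that $e^{N-1}\le d<e^N$. Set
\begin{gather*}
h_k:=\frac1{m_k\vee R},\qquad \Lambda:=\sum_{k=1}^Nh_k,\qquad
V_k:=\frac{d^{1-1/k}}{k^2}\Big(\frac{M_k}\delta\Big)^{2/k},\\
\Psi_2:=\frac d{\Lambda^2}\vee\max_{2\le k\le K}V_k,\qquad \Psi:=V_1\vee\Psi_2 .
\end{gather*}
Here $V_1=m_1^2/\delta^2$ is the parametric term, and $R$ plays the role of the truncation radius in \cite{ZL}.

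\begin{lemma}
\label{lem:params}
The following hold.
\begin{enumerate}
\item[(i)] $m_k\le R$ for $k\le K$, and $m_k\ge R$ for $K<k\le N$. Moreover, $\delta/(h_1\cdots h_k)\le M_k$ for $0\le k\le N$, with equality when $k\ge K$.
\item[(ii)] $1/R\le\Lambda\le N/R$ and $\Psi\le dV_1$.
\item[(iii)] If $\log(d\delta^2)\ge N/4$, then $\Psi\le16\,d/\Lambda^2$.
\end{enumerate}
\end{lemma}

\section{Bias Reduction and Estimator Construction}
\label{sec:estimator}

In Sections \ref{sec:estimator}--\ref{sec:normal}, we assume that $n\ge2$ and that $\bSigma$ is unknown with
\begin{equation}
\label{cov}
\|\bSigma\|_{op}\le1,\qquad\tr\bSigma\le d.
\end{equation}
In these sections $d\ge1$ can be any upper bound on the trace, and the ambient dimension is irrelevant.

We first describe one extrapolation step. For an integer $k\ge1$ and a length $\ell>0$, let
\[
\nu_{k,\ell}:=\sum_{i=0}^{k-1}w_{k,i}\,[\ell(1+i/k)],\qquad
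w_{k,i}:=\prod_{0\le j<k,\ j\ne i}\frac{k+j}{j-i}.
\]
Integration against $\nu_{k,\ell}$ evaluates at zero the Lagrange interpolant through $k$ equally spaced points of $[\ell,2\ell]$. We have $|w_{k,i}|\le\binom{2k-1}{k}\binom{k-1}{i}$, and the product of the nodes is $k!\binom{2k-1}k(\ell/k)^k$. The Lagrange remainder formula therefore gives
\begin{equation}
\label{step}
\|\nu_{k,\ell}\|\le8^k,\qquad
\Big|F(t)-\int F(t+u)\,\nu_{k,\ell}(du)\Big|\le\Big(\frac{4\ell}k\Big)^k\sup|F^{(k)}|.
\end{equation}

We now chain these steps. Let $k_j:=2^jK$ for $0\le j\le J$, where $J$ is the largest integer such that $k_J\le K\vee\lceil N/20\rceil$ and $m_{k_J}<\infty$. Define
\begin{equation}
\label{chain}
\Lambda_0:=\sum_{j=0}^Jk_jh_{k_j},\qquad \ell_j:=\frac{k_jh_{k_j}}{\Lambda_0},\qquad
\nu:=\nu_{k_0,\ell_0}*\cdots*\nu_{k_J,\ell_J}.
\end{equation}

\begin{lemma}
\label{lem:chain}
The measure $\nu$ is supported in $[1,2]$, and $\int P\,d\nu=P(0)$ for every polynomial $P$ of degree less than $K$. Moreover, $\|\nu\|\le64^Ke^{N/4}$ and $\Lambda_0\ge\Lambda/40$.
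\end{lemma}

The observable vector $\bfeta:=(\bx_1-\bx_2)/\sqrt{2n}$ is an independent copy of $\bxi:=\bar\bx-\btheta$. Hence $\bar\bx\pm\sqrt{t^2-1}\,\bfeta$ has the law of $\btheta+t\bxi$ for every $t\ge1$. Our estimator is
\begin{equation}
\label{estimator}
\widehat g:=\frac12\int\Big\{f\big(\bar\bx+\sqrt{t^2-1}\,\bfeta\big)+f\big(\bar\bx-\sqrt{t^2-1}\,\bfeta\big)\Big\}\,\nu(dt).
\end{equation}
It is a linear combination of at most $2N^{1+\log_2N}=d^{o(1)}$ values of $f$, all taken on one line. The weights depend only on $(M_k)$, $\delta$ and $N$.

\begin{remark}
If the Fourier transform $\calF f$ is integrable on $\RR^d$, then
\[
\EE(\widehat g\mid\bar\bx)=\frac1{(2\pi)^{d/2}}\int\calF f(\bzeta)\,w(\bzeta)\,
e^{\langle\bSigma\bzeta,\bzeta\rangle/2n}e^{i\bzeta\cdot\bar\bx}\,d\bzeta,\qquad
w(\bzeta):=\int e^{-t^2\langle\bSigma\bzeta,\bzeta\rangle/2n}\,\nu(dt).
\]
This is the estimator of \cite{ZL}, with the indicator of a ball replaced by the smooth cutoff $w$.
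\end{remark}

\section{Bound on the Bias}
\label{sec:bias}

The bias is small as long as the size $\sqrt{d/n}$ of the noise is below a multiple of $\Lambda$.

\begin{theorem}
\label{thm:bias}
Under model \eqref{model} and condition \eqref{cov}, let $f\in\calC(M)$ and $0<\delta\le1$. There is a numerical constant $C_1$ such that, if $n\ge C_1d/\Lambda^2$, then for all $\btheta$
\[
\big|\EE_{\btheta}\widehat g-f(\btheta)\big|\le\delta\Big(\frac{C_1d}{n\Lambda^2}\Big)^{K/2}.
\]
\end{theorem}

\begin{remark}
For $M_k=k!$ and fixed $\delta$, each step of the chain moves the size of the noise by a bounded amount, and there are about $\log\log d$ steps. The estimator therefore works even when $\bar\bx$ lies far outside the ball on which the Taylor series of $f$ at $\btheta$ converges.
\end{remark}

\section{Risk Bound, Asymptotic Normality and Efficiency}
\label{sec:normal}

The next theorem compares the error of $\widehat g$ with its linear part, which is exactly Gaussian.

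\begin{theorem}
\label{thm:upper}
Under model \eqref{model} and condition \eqref{cov}, let $f\in\calC(M)$ and $0<\delta\le1$. There is a numerical constant $C_2$ such that, if $n\ge C_2\Psi_2$, then for all $\btheta$
\begin{equation}
\label{linear}
\EE_{\btheta}\big(\widehat g-f(\btheta)-\langle\nabla f(\btheta),\bar\bx-\btheta\rangle\big)^2\lesssim\delta^2\,\Psi_2/n,
\end{equation}
and consequently $\EE_{\btheta}(\widehat g-f(\btheta))^2\lesssim\delta^2\,\Psi/n$.
\end{theorem}

\begin{corollary}
\label{cor:normal}
Let $M_k=(k!)^\gamma$ with $\gamma\ge1$, take $\delta=n^{-1/2}$, and assume \eqref{cov} with $\sqrt n\le d=o(n/\log^{2\gamma-2}n)$. Then the left side of \eqref{linear} is $o(n^{-1})$, uniformly in $f\in\calC(M)$, $\btheta$ and $\bSigma$. If $\sigma_f^2(\btheta):=\langle\bSigma\nabla f(\btheta),\nabla f(\btheta)\rangle$ stays bounded away from zero, then
\[
\frac{\sqrt n\,(\widehat g-f(\btheta))}{\sigma_f(\btheta)}\Rightarrow\calN(0,1),\qquad
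\frac{n\,\EE_{\btheta}(\widehat g-f(\btheta))^2}{\sigma_f^2(\btheta)}\to1 .
\]
\end{corollary}

\begin{remark}
The condition $d\ge\sqrt n$ costs nothing, because $d$ is only an upper bound. The variance $\sigma_f^2(\btheta)$ is the local minimax bound \cite[Theorem 2.4]{KZ}, so $\widehat g$ is efficient. In the Gaussian model, the corollary enlarges the range of \cite{CK} by a factor $\log^2n$. By Corollary \ref{cor:examples} below, even the rate $\calR(n,d)=O(n^{-1/2})$ requires $d=O(n/\log^{2\gamma-2}n)$.
\end{remark}

\section{Lower Bounds}
\label{sec:lower}

In this section $\bSigma=\bI_d$, and $d_0$ is a sufficiently large numerical constant. The first lower bound produces the Denjoy--Carleman term in \eqref{main}.

\begin{theorem}
\label{thm:lowerDC}
There are numerical constants $c_1,c_2\in(0,1]$ with the following property. If $d\ge d_0$, $0<\delta\le1$ and $R\le80m_N$, then
\[
\calR(n,d)\ge c_2\delta\quad\text{for all } n\le c_1d/\Lambda^2 .
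\]
\end{theorem}

The second lower bound produces the terms $V_k$. Both proofs use the second moment method, in the manner familiar from spiked matrix and tensor models \cite{MRZ}.

\begin{theorem}
\label{thm:lowerV}
If $d\ge d_0$, $k\ge2$, $m_k<\infty$ and $(M_k/\delta)^{1/k}\ge80m_k$, then
\[
\calR(n,d)>\delta\quad\text{for all } n\le V_k/160^2 .
\]
\end{theorem}

The cases excluded from each theorem are covered by the other. This leads to the main result.

\begin{theorem}
\label{thm:main}
There are numerical constants $\delta_0,c,C>0$ such that, for every class $\calC(M)$, every $d\ge1$ and every $0<\delta\le\delta_0$,
\[
c\,(1+\Psi)\le n^*(\delta,d)\le C\,(1+\Psi).
\]
For $n\ge C(1+\Psi)$, the estimator \eqref{estimator} has root mean squared error at most $\delta$ for all $f\in\calC(M)$, all $\btheta$ and all $\bSigma$ satisfying \eqref{cov}.
\end{theorem}

\begin{remark}
The sequence $(M_k)$ may depend on $d$ and $\delta$. Since $\Psi$ involves only $M_1,\dots,M_N$, bounds on derivatives of order above $1+\log d$ never reduce the sample complexity by more than a numerical factor. The theorem also shows that a single Fourier multiplier is optimal for the whole class, even against estimators that depend nonlinearly on $f$.
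\end{remark}

\section{Estimation with Dimension Larger than Sample Size}
\label{sec:large}

We now fix the class and let $d=d_n$ vary with $n$. Write $S(x):=\sum_{k\le x}1/m_k$.

\begin{theorem}
\label{thm:dichotomy}
If $\calC(M)$ is not quasi-analytic, then $\calR(n,d_n)\to0$ if and only if $d_n/n\to0$. If $\calC(M)$ is quasi-analytic, then with numerical constants $c,C>0$,
\begin{align*}
d_n\le c\,nS(\log n)^2\quad&\Longrightarrow\quad\calR(n,d_n)\to0,\\
d_n\ge C\,nS(\log n)^2\quad&\Longrightarrow\quad\liminf_{n\to\infty}\calR(n,d_n)\ge\delta_0 .
\end{align*}
In particular, if $d_n/n$ has a positive finite limit, then $\calR(n,d_n)\to0$ if and only if $\calC(M)$ is quasi-analytic.
\end{theorem}

This gives the table in Section \ref{sec:intro}. For the most common classes, the dependence on $\delta$ is also explicit.

\begin{corollary}
\label{cor:examples}
Let $d\ge1$, $0<\delta\le\delta_0$ and $L:=\log(1/\delta)$.
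\begin{enumerate}
\item[(i)] If $M_k=1$ for $k\le s$ and $M_k=\infty$ for $k>s$, then uniformly in $s\in\{1,2,\dots,\infty\}$,
\[
n^*(\delta,d)\asymp\frac d{\log^2(1+\delta\sqrt d)}+\frac{d\,\delta^{-2/s}}{s^2}.
\]
\item[(ii)] If $M_k=(k!)^\gamma$ with $\gamma>1$, then $n^*(\delta,d)\asymp_\gamma\delta^{-2}+dL^{2\gamma-2}$.
\item[(iii)] If $M_k=k!$, then $n^*(\delta,d)\asymp\delta^{-2}+d/\log^2(2+L^{-1}\log d)$.
\end{enumerate}
\end{corollary}

\begin{remark}
For fixed finite $s$, part (i) recovers the rate of \cite{KZ} at integer smoothness. For $s=\infty$, after rescaling, it identifies the highest frequency that the data can resolve. At a fixed small error and for large $d$, all bounded functions with Fourier support in the ball of radius $\omega$ can be estimated if and only if $\omega\lesssim\sqrt{n/d}\,\log d$. This exceeds the radius $\sqrt{n/d}$ considered in \cite{ZL} by a factor $\log d$.
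\end{remark}

\section{Conclusion and Discussion}

We determined the sample complexity of estimating a smooth function of a Gaussian mean under arbitrary log-convex bounds on its derivatives. Quasi-analyticity is exactly the property that allows $f(\btheta)$ to be estimated over the whole class when $\btheta$ cannot be estimated. Our constants are large and have not been optimized. The leading constants in the critical dimensions remain open, as does the exact exponent of the risk for analytic functions when $d/n$ has a large finite limit. The lower bounds are proved for $\bSigma=\bI_d$, which is least favorable under \eqref{cov} up to constants. A particular anisotropic covariance may give an easier problem.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:bias}}

\begin{proof}
Put $\rho:=\sqrt{3d/n}$ and $\kappa:=\rho/\Lambda$. Take $C_1=3\cdot2560^2$, so that $\kappa\le1/2560$. Gaussian integration by parts and \eqref{cov} give $\EE\|\bxi\|^{2k}\le n^{-1}(d+2k-2)\,\EE\|\bxi\|^{2k-2}$. Since $N\le d$,
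\begin{equation}
\label{moments}
\EE\|\bxi\|^{2k}\le\rho^{2k},\quad 0\le k\le N.
\end{equation}
Let $F(t):=\EE f(\btheta+t\bxi)$. Then $F(0)=f(\btheta)$ and $\EE_{\btheta}\widehat g=\int F\,d\nu$. By \eqref{moments}, Lemma \ref{lem:params}(i) and the monotonicity of $(h_k)$,
\[
\sup|F^{(k_j)}|\le M_{k_j}\rho^{k_j}\le\delta\,(\rho/h_{k_j})^{k_j}.
\]
Write $\nu_j:=\nu_{k_j,\ell_j}$ and telescope:
\[
[0]-\nu=\sum_{j=0}^J\nu_0*\cdots*\nu_{j-1}*([0]-\nu_j).
\]
Since $k_0+\dots+k_{j-1}<k_j$, the first bound in \eqref{step} gives $\|\nu_0*\cdots*\nu_{j-1}\|\le8^{k_j}$. The second bound in \eqref{step} and Lemma \ref{lem:chain} then give
\[
\big|\EE_{\btheta}\widehat g-f(\btheta)\big|
\le\delta\sum_{j=0}^J\Big(8\cdot\frac{4\ell_j}{k_j}\cdot\frac\rho{h_{k_j}}\Big)^{k_j}
=\delta\sum_{j=0}^J\Big(\frac{32\rho}{\Lambda_0}\Big)^{k_j}
\le\delta\sum_{k\ge K}(1280\kappa)^k\le\delta\,(2560\kappa)^K.\qedhere
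\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:normal}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $C_2=C_1$ and keep the notation $\rho,\kappa$. By Theorem \ref{thm:bias}, it suffices to bound the variance of $W:=\widehat g-\langle\nabla f(\btheta),\bxi\rangle$.

Write $\widehat g=\int f(\bar\bx+s\bfeta)\,\mu(ds)$, where $\mu$ is the symmetrized image of $\nu$ under $t\mapsto\sqrt{t^2-1}$. The measure $\mu$ is supported in $[-2,2]$, satisfies $\|\mu\|\le\|\nu\|$, and has vanishing odd moments. For even $j<K$, Lemma \ref{lem:chain} gives
\begin{equation}
\label{mumoments}
\int s^j\,\mu(ds)=\int(t^2-1)^{j/2}\,\nu(dt)=(-1)^{j/2}.
\end{equation}
As a function of $(\bxi,\bfeta)$, the variable $W$ has gradients
\[
\nabla_{\bxi}W=\int\nabla f(\bar\bx+s\bfeta)\,\mu(ds)-\nabla f(\btheta),\qquad
\nabla_{\bfeta}W=\int s\,\nabla f(\bar\bx+s\bfeta)\,\mu(ds).
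\]
For $|s|\le2$, Taylor's formula gives
\[
\Big\|\nabla f(\bar\bx+s\bfeta)-\sum_{k=1}^{K-1}\frac{s^{k-1}}{(k-1)!}D^kf(\bar\bx)(\bfeta,\dots,\bfeta,\cdot)\Big\|
\le\frac{M_K(2\|\bfeta\|)^{K-1}}{(K-1)!}.
\]
Insert this expansion into both gradients. The polynomial part involves only moments of $\mu$ of order less than $K$, which have modulus at most one by \eqref{mumoments}. If $K\ge2$, the term $k=1$ contributes zero to $\nabla_{\bfeta}W$. In $\nabla_{\bxi}W$ it combines with $-\nabla f(\btheta)$ into a vector of norm at most $M_2\|\bxi\|$. If $K=1$, we absorb $\|\nabla f(\btheta)\|\le M_1$ into the remainder. In both cases,
\[
\|\nabla_{\bxi}W\|+\|\nabla_{\bfeta}W\|\le M_2\|\bxi\|
+2\sum_{k=2}^{K-1}\frac{M_k\|\bfeta\|^{k-1}}{(k-1)!}+4\|\nu\|\frac{M_K(2\|\bfeta\|)^{K-1}}{(K-1)!},
\]
where the first term is omitted when $K=1$. The Gaussian Poincar\'e inequality, \eqref{moments} and $n^{-1/2}\le\rho/\sqrt d$ yield
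\begin{equation}
\label{sd}
\sqrt{\Var W}\le3\sum_{k=2}^K\frac{M_k\rho^k}{\sqrt d\,(k-1)!}+\frac{4\|\nu\|M_K\,\rho\,(2\rho)^{K-1}}{\sqrt d\,(K-1)!}.
\end{equation}

By the definition of $V_k$ and the inequality $k^k/(k-1)!\le(2e)^k$,
\[
\frac{M_k\rho^k}{\sqrt d\,(k-1)!}=\delta\,\frac{k^k}{(k-1)!}\Big(\frac{3V_k}n\Big)^{k/2}\le\delta\Big(\frac{12e^2\Psi_2}n\Big)^{k/2}.
\]
The sum in \eqref{sd} is therefore $\lesssim\delta\Psi_2/n$. For the last term, we use $M_K=\delta R^K$, the bound on $\|\nu\|$ in Lemma \ref{lem:chain}, $d\ge e^{N-1}$, and $R\rho\le\kappa N$ from Lemma \ref{lem:params}(ii). That term is at most
\[
256\,\delta\,\frac{e^{N/4}}{\sqrt d}\,R\rho\,\frac{(128R\rho)^{K-1}}{(K-1)!}
\lesssim\delta\,\kappa N e^{-N/4+128\kappa N}\le\delta\,\kappa Ne^{-N/5}\lesssim\delta\kappa .
\]
Since $\kappa^2\le3\Psi_2/n$, this proves \eqref{linear}. Finally, $\EE\langle\nabla f(\btheta),\bxi\rangle^2\le m_1^2/n=\delta^2V_1/n$.
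\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:normal}]
It is enough to show $\Psi_2=o(n)$. Put $\tau:=dN^{2\gamma-2}/n$, which tends to zero. Since $\sqrt n\le d<e^N$, we have $R\le(M_N\sqrt n)^{1/N}\le eN^\gamma$. Hence $\Lambda\ge N^{1-\gamma}/e$ and $d/\Lambda^2\le e^2\tau n$. For $2\le k\le N$ and $\tau\le1$,
\[
V_k/n\le(d/n)^{1-1/k}k^{2\gamma-2}\le\tau^{1-1/k}k^{(2\gamma-2)/k}\le2^{2\gamma-2}\sqrt\tau .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lowerDC}}

We need two lemmas. The first is Le Cam's testing argument for a random function that is revealed to the statistician.

\begin{lemma}
\label{lem:test}
Let $\PP_0,\PP_1$ be two laws of a pair $(\bG,\btheta)$ of random vectors, and let $\bar\bx\sim\calN(\btheta,n^{-1}\bI_d)$ given the pair. Let $f_{\bG}(\bx)$ be jointly continuous, with $f_{\bG}\in\calC(M)$ for all $\bG$ in a Borel set $\calG$. Assume that
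\begin{enumerate}
\item[(i)] the $\chi^2$-divergence of the law of $(\bG,\bar\bx)$ under $\PP_1$ from its law under $\PP_0$ is at most $1/4$;
\item[(ii)] for some $a\in\RR$ and $\Delta>0$, the events $\calE_0:=\{\bG\in\calG,\ f_{\bG}(\btheta)\le a\}$ and $\calE_1:=\{\bG\in\calG,\ f_{\bG}(\btheta)\ge a+\Delta\}$ satisfy $\PP_i(\calE_i)\ge7/8$ for $i=0,1$.
\end{enumerate}
Then $\calR(n,d)\ge\Delta/4$.
\end{lemma}

For all $k\ge1$, put $b_k:=\Lambda(m_k\vee R)$ and $B_k:=b_1\cdots b_k$, with $B_0=1$. The sequence $(b_k)$ is nondecreasing and $\sum_{k\le N}1/b_k=1$. It follows that
\begin{equation}
\label{bk}
b_k\ge k\wedge N,\qquad B_k\ge k!\ \text{ for }k\le N,\qquad B_jB_{k-j}\le B_k .
\end{equation}
The second lemma provides an entire substitute for a bump function. It combines the classical convolution of boxes \cite[Section 1.3]{Hor} with a kernel of exponential type.

\begin{lemma}
\label{lem:cutoff}
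Let $N\ge2$ and let $I$ be a compact interval. There is an entire function $\Phi_I(z)=\int_{-N}^Ne^{i\omega z}\widehat\Phi_I(\omega)\,d\omega$, even if $I$ is symmetric, such that
\begin{enumerate}
\item[(i)] $0\le\Phi_I\le1$ on $\RR$, and $\Phi_I\ge3/4$ on $I$;
\item[(ii)] $|\Phi_I(z)|\le e^{-2N}$ whenever $\operatorname{dist}(\operatorname{Re}z,I)\ge68$ and $|\operatorname{Im}z|\le1$;
\item[(iii)] $\int(1+|\omega|)\,|\omega|^k\,|\widehat\Phi_I(\omega)|\,d\omega\le(|I|+68)B_k$ for all $k\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lowerDC}]
Let $q:=10^6$ and $p:=\lfloor d/q\rfloor$. We take $d_0\ge q^2$, so that $q\le p<e^N$.

\medskip\noindent\emph{Step 1: a pencil with few large eigenvalues.}
Let $\bG=(\bG_1,\dots,\bG_d)$ consist of independent standard Gaussian elements of the space of symmetric $p\times p$ matrices with the Frobenius inner product. Each $\bG_i$ is distributed as the symmetric part of a matrix with independent $\calN(0,1)$ entries, so $\EE\|\bG_i\|_{op}\le2\sqrt p$. Define
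\[
\bA(\bx):=p^{-1/2}\sum_{i=1}^dx_i\bG_i .
\]
Consider the supremum of $\sum_ix_i\langle\bG_i,\bS\rangle$ over unit vectors $\bx$ and symmetric matrices $\bS$ of rank at most $q$ and Frobenius norm one. By the Sudakov--Fernique comparison, its expectation is at most $\sqrt d+\sqrt q\,\EE\|\bG_1\|_{op}\le3\sqrt d$. It is a $1$-Lipschitz function of $\bG$, so it is at most $3.5\sqrt d\le4\sqrt{qp}$ on a set $\calG$ of probability at least $1-e^{-d/8}$. For $\bG\in\calG$, the singular values $s_1\ge s_2\ge\cdots$ therefore satisfy $\sum_{j\le q}s_j(\bA(\bx))^2\le16q\|\bx\|^2$. In particular,
\begin{equation}
\label{pencil}
\|\bA(\bx)\|_{op}\le4000\|\bx\|,\qquad s_q(\bA(\bx))\le4\|\bx\|\qquad\text{for all }\bx\in\RR^d .
\end{equation}

\medskip\noindent\emph{Step 2: the function and its derivatives.}
Let $\varphi:=\Phi_{[500,6000]}$ and $\chi:=\Phi_{[-2,2]}$, and define
\[
U(\bx):=\tr\varphi(\bA(\bx)),\qquad X(\bx):=\chi(\|\bx\|),\qquad\phi_{\bG}:=UX .
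\]
These functions are smooth, because $\varphi$ is entire and $\chi$ is even and entire. We claim that there is a numerical constant $C_0\ge1$ such that, for $\bG\in\calG$,
\begin{equation}
\label{phibound}
\sup_{\bx}\|D^k\phi_{\bG}(\bx)\|_{op}\le C_0^{k+1}B_k\quad\text{for all }k\ge0 .
\end{equation}
We prove this from four bounds. Fix a unit vector $\be$ and put $\bH:=\bA(\be)$, so that $\|\bH\|_{op}\le4000$.

For any real symmetric $\bS$ and real $t$, Duhamel's formula gives $\|\partial_t^ke^{i\omega(\bS+t\bH)}\|_{op}\le(|\omega|\,\|\bH\|_{op})^k$. By Lemma \ref{lem:cutoff}(iii),
\begin{equation}
\label{duhamel}
\|\partial_t^k\varphi(\bS+t\bH)\|_{op}+\|\partial_t^k\varphi'(\bS+t\bH)\|_{op}\le C^{k+1}B_k .
\end{equation}
Taking the trace gives the first bound:
\begin{equation}
\label{Uglobal}
\|D^kU(\bx)\|_{op}\le e^NC^{k+1}B_k\quad\text{for all }\bx\text{ and }k .
\end{equation}

The factor $e^N$ can be removed when $\|\bx\|\le71$. By \eqref{pencil}, we can then write $\bA(\bx)=\bS+\bE$ with symmetric matrices such that $\|\bS\|_{op}\le284$, $\operatorname{rank}\bE<q$ and $\|\bE\|_{op}\le284000$. We have
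\[
U(\bx+t\be)=\tr\varphi(\bS+t\bH)+\int_0^1\tr\big\{\bE\,\varphi'(\bS+s\bE+t\bH)\big\}\,ds .
\]
The trace norm of $\bE$ is at most a numerical constant, so \eqref{duhamel} bounds the $k$-th derivative of the integral by $C^{k+1}B_k$. For complex $z$ with $|z|\le1/4000$, every eigenvalue of $\bS+z\bH$ lies within distance one of $[-284,284]$. Lemma \ref{lem:cutoff}(ii) then gives $|\tr\varphi(\bS+z\bH)|\le pe^{-2N}\le1$. By Cauchy's estimate, the $k$-th derivative of $\tr\varphi(\bS+t\bH)$ at zero has modulus at most $4000^kk!$. With \eqref{bk}, we obtain the second bound:
\begin{equation}
\label{Ulocal}
\|D^kU(\bx)\|_{op}\le C^{k+1}B_k\quad\text{for }\|\bx\|\le71,\ k\le N .
\end{equation}

Next, $X(\bx)=\int\cos(\omega\|\bx\|)\widehat\chi(\omega)\,d\omega$. On every line, $\cos(\omega\|\bx\|)$ is bounded by one and extends to an entire function of exponential type at most $|\omega|$. Bernstein's inequality and Lemma \ref{lem:cutoff}(iii) give the third bound:
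\begin{equation}
\label{Xglobal}
\|D^kX(\bx)\|_{op}\le72B_k\quad\text{for all }\bx\text{ and }k .
\end{equation}

Finally, let $\|\bx\|\ge71$ and $|z|\le1/3$. The entire extension of $t\mapsto X(\bx+t\be)$ takes the value $\chi(w)$ at $z$, where $w^2=\|\bx\|^2+2z\langle\bx,\be\rangle+z^2$ and $\operatorname{Re}w\ge0$. Since $|w^2-\|\bx\|^2|\le\|\bx\|\le|w+\|\bx\||$, we have $|w-\|\bx\||\le1$. Thus $|\chi(w)|\le e^{-2N}$. Cauchy's estimate and \eqref{bk} give the fourth bound:
\begin{equation}
\label{Xtail}
\|D^kX(\bx)\|_{op}\le e^{-2N}3^kB_k\quad\text{for }\|\bx\|\ge71,\ k\le N .
\end{equation}

Now apply Leibniz's rule to $UX$ and use $B_jB_{k-j}\le B_k$. For $k>N$, combine \eqref{Uglobal} and \eqref{Xglobal} with $e^N\le e^k$. For $k\le N$, combine \eqref{Ulocal} with \eqref{Xglobal} if $\|\bx\|\le71$, and \eqref{Uglobal} with \eqref{Xtail} otherwise. This proves \eqref{phibound}.

Put $r:=80C_0\Lambda$ and
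\[
f_{\bG}(\bx):=\delta\,C_0^{-1}\phi_{\bG}(\bx/r).
\]
For $\bG\in\calG$, \eqref{phibound} gives $\|D^kf_{\bG}\|_{op}\le80^{-k}\delta\prod_{j\le k}(m_j\vee R)$. For $k\le N$, this is at most $M_k$ by Lemma \ref{lem:params}(i). The same holds for $k>N$, because the assumption $R\le80m_N$ gives $m_j\vee R\le80m_j$ for $j>N$. Hence $f_{\bG}\in\calC(M)$.

\medskip\noindent\emph{Step 3: two priors.}
Let $\btheta=r\bu$. Under $\PP_0$, the vector $\bu\sim\calN(\mathbf0,d^{-1}\bI_d)$ is independent of $\bG$. Under $\PP_1$, we draw $\bv$ uniformly from $\{\pm p^{-1/2}\}^p$, independently of $\bG$, and set
\[
u_i:=d^{-1/2}\langle\bG_i\bv,\bv\rangle,\quad i=1,\dots,d .
\]
The marginal laws of $\bG$ and of $\bu$ are the same in the two cases. In particular, the event $\{\bG\in\calG,\ 1/2\le\|\bu\|^2\le2\}$ has probability at least $15/16$ under both laws when $d_0$ is large.

Under $\PP_0$ we have $\EE\|\bA(\bu)\|_{op}\le2$, so $\|\bA(\bu)\|_{op}\le32$ with probability at least $15/16$. In that case $\phi_{\bG}(\bu)\le pe^{-2N}\le1/16$. Under $\PP_1$, on the event above,
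\[
\langle\bA(\bu)\bv,\bv\rangle=\sqrt{d/p}\,\|\bu\|^2\ge500,\qquad\|\bA(\bu)\|_{op}\le4000\sqrt2<6000 .
\]
The largest eigenvalue of $\bA(\bu)$ then lies in $[500,6000]$. Since $\varphi\ge0$ on $\RR$, we get $\phi_{\bG}(\bu)\ge9/16$. Condition (ii) of Lemma \ref{lem:test} therefore holds with $\Delta=\delta/(2C_0)$.

\medskip\noindent\emph{Step 4: the priors cannot be distinguished.}
Let $n=d/(16qr^2)$ and $\varrho:=(1+16q)^{-1/2}$. The variables $Y_i:=\varrho\sqrt d\,\bar x_i/r$ are standard normal. Under $\PP_0$ they are independent of each other and of $\bG$. Under $\PP_1$, given $(\bG,\bv)$, they are independent with $Y_i\sim\calN(\varrho\langle\bG_i\bv,\bv\rangle,1-\varrho^2)$. By Mehler's formula, the likelihood ratio of $(\bG,\bar\bx)$ for fixed $\bv$ is
\[
L_{\bv}=\prod_{i=1}^d\sum_{j\ge0}\varrho^jH_j(Y_i)\,H_j(\langle\bG_i\bv,\bv\rangle),
\]
where the $H_j$ are the orthonormal Hermite polynomials. The standard normal variables $\langle\bG_i\bv,\bv\rangle$ and $\langle\bG_i\bv',\bv'\rangle$ have correlation $\langle\bv,\bv'\rangle^2$. Using $-\log(1-y)\le y/(1-y)$, we get
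\[
\EE_0L_{\bv}L_{\bv'}=\big(1-\varrho^2\langle\bv,\bv'\rangle^2\big)^{-d}\le\exp\Big\{\frac{d\langle\bv,\bv'\rangle^2}{16q}\Big\}.
\]
Average over independent $\bv,\bv'$. By \eqref{hoeffding} and $d\le2qp$, the $\chi^2$-divergence is at most $(3/4)^{-1/2}-1<1/4$. Lemma \ref{lem:test} gives $\calR(n,d)\ge\delta/(8C_0)$. Our $n$ is a numerical multiple of $d/\Lambda^2$, and monotonicity in $n$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lowerV}}

\begin{proof}
By monotonicity, we may take $n=V_k/160^2$. Put
\[
\omega:=m_k,\qquad a:=M_k/\omega^k,\qquad t:=80k(\delta/M_k)^{1/k},\qquad\lambda:=\sqrt d/10 .
\]
Then $\omega t/k\le1$ by assumption, and $b^2:=nt^2/d=d^{-1/k}/4$. Since $(m_j)$ is nondecreasing, $a\omega^j\le M_j$ for all $j\ge0$.

Let $\bu$ be uniform on $\{\pm d^{-1/2}\}^d$ and let $\btheta=t\bu$. Let $\bG^0$ be an independent standard Gaussian element of $(\RR^d)^{\otimes k}$. Set $\bG=\bG^0$ under $\PP_0$ and $\bG=\bG^0+\lambda\bu^{\otimes k}$ under $\PP_1$. Define
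\[
f_{\bG}(\bx):=a\,\frac{\langle\bG,\bx^{\otimes k}\rangle}{2\sqrt{kd}}\Big(\frac{\sin(\omega\|\bx\|/k)}{\|\bx\|}\Big)^k,\qquad
\calG:=\Big\{\bG:\sup_{\|\bx\|=1}|\langle\bG,\bx^{\otimes k}\rangle|\le2\sqrt{kd}\Big\}.
\]
For $\bG\in\calG$, the function $f_{\bG}$ is smooth and bounded by $a$. On every line it extends to an entire function of exponential type at most $\omega$. Bernstein's inequality gives $f_{\bG}\in\calC(M)$.

For unit vectors, $\|\bx^{\otimes k}-\by^{\otimes k}\|^2\le k\|\bx-\by\|^2$. The Sudakov--Fernique comparison gives $\EE\sup_{\|\bx\|=1}\langle\bG^0,\bx^{\otimes k}\rangle\le\sqrt{kd}$. By concentration and symmetry, $\bG\in\calG$ with probability at least $1-2e^{-d/8}$ under both laws. The variable $\langle\bG,\bu^{\otimes k}\rangle$ is $\calN(0,1)$ under $\PP_0$ and $\calN(\lambda,1)$ under $\PP_1$. For large $d_0$, it is at most $\lambda/4$ in the first case and at least $3\lambda/4$ in the second, each with probability at least $15/16$. Condition (ii) of Lemma \ref{lem:test} thus holds with
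\[
\Delta=\frac{a\sin^k(\omega t/k)}{40\sqrt k}\ge\frac{M_k}{40\sqrt k}\Big(\frac t{2k}\Big)^k=\frac{40^{k-1}\delta}{\sqrt k}>4\delta .
\]

It remains to check condition (i). The law of $\bar\bx$ is the same under $\PP_0$ and $\PP_1$. The likelihood ratio is the average of $\exp\{\lambda\langle\bG,\bu^{\otimes k}\rangle-\lambda^2/2\}$ over the posterior law of $\bu$ given $\bar\bx$. Its second moment under $\PP_0$ is $\EE\exp(\lambda^2Q^k)$, where $Q:=\langle\bu,\bu'\rangle$ and $\bu,\bu'$ are conditionally independent posterior draws.

The posterior is a product measure. Unconditionally, $Q$ is therefore the average of $d$ independent signs, with mean
\[
\bar q=\EE\tanh^2(b\sqrt n\,\bar x_1)\le b^2(1+b^2)\le d^{-1/k}/2 .
\]
If $|Q|\le2\bar q$, then $|Q|^k\le1/d$. Otherwise $|Q|^k\le Q^2\le4(Q-\bar q)^2$. By \eqref{hoeffding},
\[
\EE\exp(\lambda^2Q^k)\le e^{\lambda^2/d}(1-8\lambda^2/d)^{-1/2}=e^{0.01}\,(0.92)^{-1/2}<5/4 .
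\]
Lemma \ref{lem:test} now gives $\calR(n,d)>\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper}. When $\bSigma=\bI_d$, the estimator $\EE(\widehat g\mid\bar\bx)$ depends only on $\bar\bx$ and has no larger risk.

For the lower bound, let $\delta_0:=c_2/9$ and suppose that $\calR(n,d)\le\delta\le\delta_0$. We must show $n\gtrsim\Psi$.

The function $f(\btheta)=\sin(m_1\theta_1)$ belongs to $\calC(M)$. Apply Lemma \ref{lem:test} with constant $\bG$ to the two points $\mathbf0$ and $(t,0,\dots,0)$, where $t=m_1^{-1}\wedge(3\sqrt n)^{-1}$. The $\chi^2$-divergence is $e^{nt^2}-1<1/4$, so $\delta\ge m_1t/8$. As $\delta<1/8$, this gives $n\gtrsim V_1$. By Lemma \ref{lem:params}(ii), the proof is complete when $d<d_0$. Assume from now on that $d\ge d_0$.

We next show $n\gtrsim d/\Lambda^2$. If $R>80m_N$, then $K=N$ by Lemma \ref{lem:params}(i), and $\Lambda=N/R$. Theorem \ref{thm:lowerV} with $k=N$ gives
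\[
n\gtrsim V_N=d^{1-1/N}/\Lambda^2\ge d/(e\Lambda^2).
\]
If $R\le80m_N$, let $R',\Lambda'$ be the parameters for the target error $\delta':=2\delta/c_2\le1$. Then $c_2R/2\le R'\le R$, and hence $\Lambda'\le2\Lambda/c_2$. Since $\calR(n,d)<c_2\delta'$, Theorem \ref{thm:lowerDC} gives $n>c_1d/\Lambda'^2\gtrsim d/\Lambda^2$.

Finally, let $2\le k\le K$. If $(M_k/\delta)^{1/k}\ge80m_k$, then Theorem \ref{thm:lowerV} gives $n\gtrsim V_k$. Otherwise $(M_k/\delta)^{1/k}<80R$ by Lemma \ref{lem:params}(i). Since $d^{-1/k}\le e^{1-N/k}\le e(k/N)^2$, we then have $V_k\lesssim dR^2/N^2\le d/\Lambda^2\lesssim n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dichotomy} and Corollary \ref{cor:examples}}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
Suppose first that $\sum_k1/m_k<\infty$. The plug-in estimator gives $\calR(n,d)\le m_1\sqrt{d/n}$, which proves sufficiency. For necessity, note that $M_k^{1/k}\to\infty$. Hence $R\to\infty$ as $\delta\to0$, uniformly in $d$, and dominated convergence gives $\sup_d\Lambda\to0$. If $\calR(n,d_n)\to0$, then Theorem \ref{thm:main} gives $\limsup d_n/n\lesssim\sup_d\Lambda^2$ for every $\delta\le\delta_0$. Thus $d_n/n\to0$.

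Suppose now that $\sum_k1/m_k=\infty$. Fix $\delta\le\delta_0$ and let $d\to\infty$. We claim that $\Lambda/S(N)\to1$. If $m_k\to\infty$, this holds because $R\le m_1/\delta$, so the two sums differ in a bounded number of terms. If $m_k\uparrow m<\infty$, then $R\le\delta^{-1/N}m$, so
\[
\delta^{1/N}N/m\le\Lambda\le S(N)=(1+o(1))N/m .
\]
By Lemma \ref{lem:params}(iii) and Theorem \ref{thm:main}, we get $n^*(\delta,d)\asymp d/S(N)^2$ for all large $d$, with numerical constants.

By monotonicity in $d$, it suffices to consider $d_n$ equal to a constant multiple of $nS(\log n)^2$, rounded to an integer. Since $S(x)\le x/m_1$, we then have $N/\log n\to1$. Over the integers, $S(k)$ is nondecreasing and $S(k)/k$ is nonincreasing, so $S(N)/S(\log n)\to1$. Both implications follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
In all three cases $\Psi\ge V_1=\delta^{-2}\ge1$, so $n^*\asymp\Psi$.

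For (i), we have $K=s\wedge N$ and $d/\Lambda^2=d\delta^{-2/K}/K^2$. Put $v_k:=d(d\delta^2)^{-1/k}/k^2$. Then $V_k=v_k$ for $k\le K$, and $v_k\le d/\Lambda^2$ for $k>K$. Hence $\Psi=(d/\Lambda^2)\vee\sup_kv_k$. The supremum is attained at $k=1$ if $d\delta^2\le e^2$, and near $\frac12\log(d\delta^2)$ otherwise. In both cases it is of order $d/\log^2(1+\delta\sqrt d)$. This proves (i) for $s\le N$. For $s>N$, note also that $d\delta^{-2/s}/s^2\le d/\Lambda^2\le ev_N$.

For (ii) and (iii), let $\gamma\ge1$ and allow constants to depend on $\gamma$. We have $(M_k/\delta)^{1/k}\asymp k^\gamma e^{L/k}$, and therefore
\begin{equation}
\label{Vgevrey}
V_k\lesssim(dk^{2\gamma-2})^{1-1/k}(\delta^{-2})^{1/k}\le dk^{2\gamma-2}+\delta^{-2}.
\end{equation}
Suppose that $N\le L$. Then $d\le1/\delta$, so both claimed expressions are of order $\delta^{-2}$, and $V_k\lesssim\delta^{-2}$ for $k\le K$. If $N\ge4$, then $d/\Lambda^2\le dR^2\le d(M_4/\delta)^{1/2}\lesssim\delta^{-2}$. If $N<4$, then $\Psi\le dV_1\lesssim\delta^{-2}$.

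Suppose that $N>L$. Then $R\asymp L^\gamma$, and $m_K\le R$ gives $K\lesssim L$. Moreover, $\Lambda\asymp\sum_{k\le N}(k\vee L)^{-\gamma}$. This is of order $L^{1-\gamma}$ for $\gamma>1$, and of order $\log(2+L^{-1}\log d)$ for $\gamma=1$. Together with \eqref{Vgevrey}, this proves (ii), and it proves (iii) when $N\le4L$. When $N>4L$, Lemma \ref{lem:params}(iii) applies and gives $\Psi\asymp d/\Lambda^2$.
\end{proof}

\subsection{Proof of Technical Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:params}]
By definition, $M_k\ge\delta R^k$ for $0\le k\le N$, with equality at $k=K$. Hence $m_K\le R$, and $m_{K+1}\ge R$ if $K<N$. Part (i) follows by monotonicity. The bounds on $\Lambda$ follow from $h_k\le h_1=1/R$. Since $R\le m_1/\delta$, we have $d/\Lambda^2\le dV_1$. For $k\le K$, we also have $M_k/\delta\le(m_1/\delta)R^{k-1}\le(m_1/\delta)^k$, so $V_k\le dV_1$. This proves (ii). For (iii), use $M_k\le R^k$ for $k\le K$ and $y^2e^{-y}\le1$ for $y\ge0$:
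\[
V_k\le\frac{dR^2(d\delta^2)^{-1/k}}{k^2}\le\frac{dR^2}{\log^2(d\delta^2)}\le\frac{16\,dR^2}{N^2}\le\frac{16\,d}{\Lambda^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
The $j$-th factor in \eqref{chain} is supported in $[\ell_j,2\ell_j]$, and $\sum_j\ell_j=1$. By \eqref{step}, every factor reproduces polynomials of degree less than $K$, and so does their convolution. Next,
\[
\|\nu\|\le8^{2k_J}\le64^{K+N/20}\le64^Ke^{N/4}.
\]
Put $N':=K\vee\lceil N/20\rceil$. Since $(h_k)$ is nonincreasing, $\sum_{k\le N'}h_k\ge\Lambda/20$. The terms with $k\le K$ add up to $k_0h_{k_0}\le\Lambda_0$. Every other nonzero term has its index in a block $k_j\le k<2k_j$ with $j\le J$, and such a block contributes at most $k_jh_{k_j}$. Hence $\sum_{k\le N'}h_k\le2\Lambda_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Let $\pi_i(\bG)$ and $\pi_i(\bG,\bx)$ be the densities of $\bG$ and of $(\bG,\bar\bx)$ under $\PP_i$, with respect to a common dominating measure in $\bG$ and Lebesgue measure in $\bx$. Take any $r>\calR(n,d)$. For fixed $\bG\in\calG$, some estimator $T$ of $f_{\bG}(\btheta)$ has mean squared error at most $r^2$ for all $\btheta$. Consider the test that decides for $\PP_1$ when $T>a+\Delta/2$. Bounding its two error probabilities by Chebyshev's inequality gives
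\[
\int\pi_0(\bG,\bx)\wedge\pi_1(\bG,\bx)\,d\bx\le\sum_{i=0}^1\pi_i(\bG)\Big\{\PP_i(\calE_i^c\mid\bG)+\frac{4r^2}{\Delta^2}\Big\}.
\]
For $\bG\notin\calG$ this inequality is trivial. Now integrate over $\bG$. By (i), the total variation distance is at most $1/4$, so $3/4\le1/4+8r^2/\Delta^2$. Thus $r\ge\Delta/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cutoff}]
Let $\beta$ be the law of $Z_{-2}+Z_{-1}+Z_0+\sum_{j=1}^NZ_j/b_j$, where the $Z_j$ are independent and uniform on $[-1,1]$. It is supported in $[-4,4]$. Let
\[
\psi(z):=c_N\Big(\frac{\sin(z/2)}{z/2}\Big)^{2N}
\]
be normalized to be a probability density on $\RR$. Its Fourier transform is supported in $[-N,N]$. For real $|z|\le N^{-1/2}$, the power is at least $(1-1/(24N))^{2N}\ge1/2$, so $c_N\le\sqrt N$. For $|y|\le1$, we have $|\psi(x+iy)|\le\sqrt N(3/|x|)^{2N}$. Since $N\ge2$,
\begin{equation}
\label{psitail}
\int_{|x|\ge30}|\psi(x+iy)|\,dx\le60\cdot10^{-2N}\le e^{-2N}.
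\end{equation}
Let $I'$ be $I$ enlarged by $34$ on each side, and define $\Phi_I:=\mathbf1_{I'}*\beta*\psi$. The function $\mathbf1_{I'}*\beta$ takes values in $[0,1]$. It equals one within distance $30$ of $I$ and vanishes beyond distance $38$. Hence (i) and (ii) follow from \eqref{psitail}.

For (iii), the Fourier transform of the convolution satisfies
\[
|\widehat\Phi_I(\omega)|\le\frac{|I|+68}{2\pi}\,(1\wedge|\omega|^{-3})\,\mathbf1\{|\omega|\le N\}\prod_{j=1}^N\Big(1\wedge\frac{b_j}{|\omega|}\Big).
\]
On its support, $|\omega|\le b_j$ for all $j>N$ by \eqref{bk}. Therefore, for every $k$,
\[
|\omega|^k|\widehat\Phi_I(\omega)|\le\frac{|I|+68}{2\pi}\,(1\wedge|\omega|^{-3})\,B_k .
\]
It remains to note that $\int(1+|\omega|)(1\wedge|\omega|^{-3})\,d\omega=6<2\pi$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 33:1643--1697, 2005.

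\bibitem{Banach} S. Banach. \"Uber homogene Polynome in $(L^2)$. \emph{Studia Math.}, 7:36--44, 1938.

\bibitem{Bang} T. Bang. The theory of metric spaces applied to infinitely differentiable functions. \emph{Math. Scand.}, 1:137--152, 1953.

\bibitem{Boas} R. P. Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem{CL} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39:1012--1041, 2011.

\bibitem{CK} W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.

\bibitem{CS} J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.}, 89:1314--1328, 1994.

\bibitem{Hor} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, second edition, 1990.

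\bibitem{INK} I. A. Ibragimov, A. S. Nemirovski and R. Z. Khasminskii. Some problems on nonparametric estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 31:391--406, 1987.

\bibitem{JH} J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. \emph{IEEE Trans. Inform. Theory}, 66:4392--4418, 2020.

\bibitem{KW} F. Koehler and B. Wu. Constructive approximation under Carleman's condition, with applications to smoothed analysis. arXiv:2512.04371, 2025.

\bibitem{Kol} A. N. Kolmogorov. Unbiased estimates. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 14:303--326, 1950.

\bibitem{K22} V. Koltchinskii. Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. arXiv:2205.10280, 2022.

\bibitem{KL} V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129, 2023.

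\bibitem{KZ} V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 57:351--386, 2021. arXiv:1810.02767.

\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.

\bibitem{survey} A. Maleki, S. Sen, S. Balakrishnan et al. High-dimensional statistics: reflections on progress and open problems. arXiv:2605.05076, 2026.

\bibitem{MRZ} A. Montanari, D. Reichman and O. Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors. \emph{IEEE Trans. Inform. Theory}, 63:1572--1579, 2017.

\bibitem{NSV} F. Nazarov, M. Sodin and A. Volberg. Lower bounds for quasianalytic functions, I. How to control smooth functions. \emph{Math. Scand.}, 95:59--79, 2004.

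\bibitem{Nem} A. Nemirovski. Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}, Lecture Notes in Math. 1738. Springer, 2000.

\bibitem{Tref} L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numer. Math.}, 60:901--915, 2020.

\bibitem{ZL} F. Zhou and P. Li. A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. arXiv:1911.02010, 2019.

\bibitem{ZLZ} F. Zhou, P. Li and C.-H. Zhang. High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591, 2021.

\end{thebibliography}
\end{document}
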